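# Gridless Convex Passive SAR Imaging with an Unknown Waveform: Exact and Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Passive synthetic aperture radar (SAR) can form images from correlated measurements by low-rank matrix recovery (LRMR). The existing guarantees place the scatterers on a coarse pixel grid and treat the power spectrum of the waveform as known. We remove both assumptions. Our scene is a continuum of deterministic targets and speckle that fills a known footprint. The waveform is an arbitrary unknown function of frequency and slow time. The data are the auto- and cross-correlations of two receivers on deterministic trajectories.

Under explicit conditions on the trajectories, we prove that a semidefinite program recovers the measurements of a fully coherent SAR on essentially the same band and aperture. The error obeys a Hölder bound whose constants do not depend on the number of resolution cells. A bounded signal-to-noise ratio and a bounded number of samples per resolution cell therefore suffice for any prescribed accuracy. For noiseless data and analytic geometry, the convex relaxation almost surely determines the scene exactly, with no resolution limit. Finally, uniform stability fails when the receivers follow one circular track, and it holds as soon as one of the two tracks is rescaled.

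## I. Introduction

Passive SAR images the ground with echoes of broadcast and communication transmitters. The usual way to handle the unknown waveform is to record it over a direct path. When no such path is available, one correlates the echoes at two receivers. Backprojecting this correlation works for isolated point targets, but in an extended scene every pair of scatterers contributes a cross term.

Mason, Son and Yazıcı [1] made these cross terms the unknown. The correlation is linear in the rank-one *Kronecker scene* $\rho\otimes\rho^*$, so imaging becomes an LRMR problem. Their aim was to image extended scenes without a direct path and without knowing the waveform. Mason and Yazıcı [2] analyzed the method through the restricted isometry property (RIP). That analysis fixes a grid of scatterers and sends the center frequency to infinity, so the unknowns are a vanishing fraction of the resolution cells. The waveform spectrum is part of its forward map. Later guarantees for Wirtinger flow [3], [4] also rest on an RIP for a discrete scene. Those of Demanet and Jugnon [5] need a connected graph of correlated samples, whereas two receivers supply only disjoint pairs.

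With an unknown waveform, the problem is a two-channel blind deconvolution. For coprime finite channels it is solved by the cross-relation of Xu, Liu, Tong and Kailath [6]. Jaganathan and Hassibi [7] proved that a semidefinite program recovers generic channel pairs from their auto- and cross-correlations, and Walk and Hassibi [8] proved a stability bound for each fixed real pair. Related support constraints underlie multichannel SAR autofocus [9]. The main difficulty is sensitivity to noise as the channels grow long. Lee, Krahmer and Romberg [10] overcome it for channels that lie in Gaussian random subspaces, using a number of channels that grows polylogarithmically. We know of no earlier size-independent guarantee for two receivers and a physical forward model.

This paper gives such a guarantee. We use both kinds of data studied in [2], auto- and cross-correlations, and prove three results.

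1. **Stable recovery (Theorem 3, Corollary 4).** A convex program recovers the coherent data of a continuous scene. The bound is uniform in the number of resolution cells and holds simultaneously for all waveforms and all noise.
2. **Exact recovery (Theorem 5).** Without noise, the Kronecker scene is almost surely the only positive semidefinite (PSD) solution, up to scale.
3. **Dependence on the trajectories (Theorem 6, Proposition 7).** The key condition is that the receivers see common spatial frequencies with different wavefront curvatures. Uniform stability fails on a shared track of the type simulated in [2].

No RIP is available, because neighboring points of a continuum have almost identical echoes. Instead we study the ratio between the echoes of a candidate scene and the true echoes. We show that this ratio is nearly holomorphic, and hence nearly constant over many resolution cells. We then compare the images formed by the two receivers to show that it is nearly constant everywhere. The first step borrows the $\bar\partial$ device of Hörmander's work on the corona problem [11]. The second uses filtered backprojection [12], and Grothendieck's inequality in the manner of Guédon and Vershynin [13].

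Section II sets up the model, and Section III states the program and the geometric conditions. Sections IV and V give the stable and exact recovery results. Section VI examines the trajectories. Section VII discusses the assumptions, and Section VIII concludes. All proofs are in the appendices.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $k,\ \beta$ | Center wavenumber, fractional bandwidth |
| $t=(\nu,s)\in T$ | Normalized frequency and slow time |
| $D,\ \rho$ | Footprint, reflectivity |
| $\mathcal L=(\mathcal L_1,\mathcal L_2)$ | Coherent forward map |
| $\mathbf F=\mathcal L\rho,\ \mathbf H=\mathcal Lh$ | True and candidate coherent data |
| $p,\ \mathbf n,\ \delta$ | Waveform, noise, noise level |
| $\mathcal F,\ X$ | Lifted forward map, candidate Kronecker scene |

## II. Passive Imaging Forward Model

### A. Received Signal Model

The illuminated footprint is a known closed square $D\subset\mathbb R^2$. A point $x\in D$ corresponds to the ground point $\mathbf x=(x,\psi(x))$. The transmitter is at a known location $\mathbf y$, and the receivers follow $\boldsymbol\gamma_i(s)$, $i=1,2$, for $s$ in a compact interval $S$.

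Let $k=\omega_c/c_0$ be the center wavenumber, $\nu=\omega/\omega_c$ the normalized frequency, and $\beta\in(0,2)$ the fractional bandwidth. Write $t=(\nu,s)\in T=[1-\beta/2,1+\beta/2]\times S$ and

$$\phi_i(s,x)=|\mathbf y-\mathbf x|+|\mathbf x-\boldsymbol\gamma_i(s)|,\qquad \Phi_i(t,x)=-\nu\,\phi_i(s,x).$$

As in [2], we adopt the Born and start-stop approximations:

$$\mathcal L_i\rho(t)=\int_D\varphi_{i,t}(x)\rho(x)\,dx,\qquad \varphi_{i,t}(x)=\mathrm e^{\mathrm ik\Phi_i(t,x)}A_i(s,x).\tag{1}$$

The amplitude $A_i>0$ accounts for spreading and antenna gain. Both $\phi_i$ and $A_i$ are smooth near $S\times D$. No far-field approximation is made.

We call $\mathbf F=(F_1,F_2)^T=\mathcal L\rho$ the *coherent data*. The receivers record

$$\mathbf f(t)=p(t)\mathbf F(t)+\mathbf n(t).$$

The waveform $p$ and the noise $\mathbf n$ are unknown measurable functions. In particular, $p$ may change arbitrarily with slow time.

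We fix the geometry and $\beta$, and let $k$ be large. The footprint then contains on the order of $k^2$ resolution cells.

### B. Model for Correlated Measurements

The auto- and cross-correlations form the $2\times2$ matrix $\mathbf d=\mathbf f\mathbf f^H$. For a kernel $X$ on $D\times D$, define

$$[\mathcal FX(t)]_{ij}=\iint\varphi_{i,t}(x)\overline{\varphi_{j,t}(x')}\,X(x,x')\,dx\,dx'.$$

Without noise, $\mathbf d=|p|^2\mathcal F(\rho\otimes\rho^*)$. We use the data only through

$$\mathbf P(t)=\mathbf I-\mathbf d(t)/\operatorname{tr}\mathbf d(t),$$

the projection onto the line orthogonal to $\mathbf f(t)$. Where $\mathbf f=0$, we take any fixed rank-one orthogonal projection. The *noise level* is

$$\delta:=\|\mathbf P\mathbf F\|_{L^2(T)}\le\big\|\min(|\mathbf F|,\,|\mathbf n|/|p|)\big\|_{L^2(T)}.\tag{2}$$

The inequality follows from $\mathbf P\mathbf f=0$. Thus small sets on which the waveform fades, or the data are corrupted outright, contribute little to $\delta$.

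### C. Scene Model

We take

$$\rho=\rho_0+\sigma W,\qquad\|\rho_0\|_{TV}\le M,\qquad M^{-1}\le\sigma\le M .$$

Here $\rho_0$ is an unknown deterministic complex measure on $D$, which may contain point targets at arbitrary positions. The term $\sigma W$ is fully developed speckle: $W$ is circular complex Gaussian white noise on $D$, and $\sigma^2$ is an unknown measurable intensity map. Our bounds are uniform in $\rho_0$ and $\sigma$, so both may have structure at every scale.

## III. LRMR based Image Reconstruction

### A. Optimization based Imaging

Fix a closed rectangle $T_0\subset\operatorname{int}T$, which may fill all but an arbitrarily thin margin of $T$. Over operators $X$ on $L^2(D)$, consider

$$\mathrm P:\quad\text{minimize}\ \ J(X)=\int_T\operatorname{tr}(\mathbf P\,\mathcal FX)\,dt$$

$$\text{s.t.}\quad X\succeq0,\quad\operatorname{Tr}X\le k^3,\quad\|\operatorname{tr}\mathcal FX\|_{L^2(T)}\le\Lambda,\quad\int_{T_0}\operatorname{tr}\mathcal FX\,dt=1 .$$

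This is a convex program with a linear objective. The objective is a weighted, lifted cross-relation and is analogous to the dual certificate of [7]. It vanishes when $\mathcal FX(t)$ is proportional to $\mathbf d(t)$. The trace bound is a loose regularizer. The constant $\Lambda$ stops the predicted echo power from concentrating on a small set. The last constraint fixes the scale, which an unknown waveform leaves undetermined.

Let $\mathcal L_{T_0}$ be $\mathcal L$ followed by restriction to $T_0$, and put $\mathbf u=\mathbf F/\|\mathbf F\|_{L^2(T_0)}$. We measure the error in the nuclear norm on $L^2(T_0;\mathbb C^2)$:

$$\mathcal E(X)=\|\mathcal L_{T_0}X\mathcal L_{T_0}^*-\mathbf u\otimes\mathbf u^*\|_* .$$

Up to a global phase, the leading eigenvector of $\mathcal L_{T_0}X\mathcal L_{T_0}^*$ is within $O(\mathcal E(X))$ of $\mathbf u$. Any bounded linear image formation operator inherits this bound.

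For the analysis, write $X=\sum_nh_n\otimes h_n^*$ and regard $h=(h_n)$ as an element of $L^2(D;\ell^2)$. With $\mathbf H=\mathcal Lh$, we have $J(X)=\|\mathbf P\mathbf H\|^2_{L^2(T)}$. If $X$ is feasible, then $h$ belongs to

$$\mathcal H=\{h:\ \|h\|^2\le k^3,\ \|\mathcal Lh\|_{L^4(T)}^2\le\Lambda\}.$$

The cross-relation residual is $\mathbf H\wedge\mathbf F=H_1F_2-H_2F_1$.

### B. Conditions on the Imaging Geometry

**Definition 1 (Link).** A *link* is a triple $(t_1,t_2,x_0)\in\operatorname{int}T\times\operatorname{int}T\times\operatorname{int}D$ such that $x_0$ is a nondegenerate critical point of $\Phi_1(t_1,\cdot)-\Phi_2(t_2,\cdot)$. We call $t_1$ and $t_2$ its *ends*.

At a link, the two receivers measure the same spatial frequency at $x_0$, at different times and with different wavefront curvatures. We use three conditions.

- **(G1)** For each $t\in T$ and $i$, the map $x\mapsto\nabla_t\Phi_i(t,x)$ is injective on $D$, and $\det\partial_t\partial_x\Phi_i\ne0$.
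- **(G2)** $\nabla_x\phi_1\ne\nabla_x\phi_2$ on $S\times D$.
- **(G3)** Every point of $T_0$ is an end of some link.

Condition (G1) is the usual requirement of coherent SAR that range and Doppler determine position. Condition (G2) says that the receivers never look along the same direction at the same time.

Below, $C,c>0$ depend only on the geometry, the amplitudes, $\beta$, $M$, $\Lambda$ and the fixed rectangles. They never depend on $k$.

## IV. Performance Guarantees for Gridless Passive SAR Imaging

The main theorem follows from two lemmas. Given a closed rectangle $T_1\subset\operatorname{int}T$ and $\epsilon\in[1/k,1]$, divide $T_1$ into $\lceil\epsilon k\rceil^2$ congruent cells similar to $T_1$. A function is *cellwise constant* if it is constant on each cell.

The first lemma says that a candidate with a small residual differs from the truth by a slowly varying factor.

**Lemma 1.** *Assume (G1) and (G2). Let $k^{-1/2}\le\eta\le\eta_0$, where $\eta_0$ is a small constant, and put $\epsilon=\eta^{1/80}$. Let $h\in\mathcal H$ depend measurably on the scene and satisfy $\|\mathbf H\wedge\mathbf F\|_{L^1(T)}\le\eta$. Then there is a random cellwise constant $q^\sharp:T_1\to\ell^2$ with $|q^\sharp|\le\epsilon^{-1/5}$ and*

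$$\mathbb E\,\|\mathbf H-q^\sharp\mathbf F\|_{L^2(T_1)}^2\le C\epsilon^{1/10}.$$

*Proof.* See Appendix B-A.

The second lemma says that a slowly varying factor makes the images of the two receivers disagree, unless it is nearly constant.

**Lemma 2.** *Assume (G1), and let $(t_1,t_2,x_0)$ be a link. There are open sets $t_i\in O_i\subset V_i\Subset\operatorname{int}T$, independent of $k$, and operators $\mathcal K_i:L^2(V_i)\to L^2(D)$ with*

$$\|\mathcal K_i\|\le C,\qquad\|\mathcal K_1\mathcal L_1-\mathcal K_2\mathcal L_2\|\le Ck^{-2}.\tag{3}$$

*Moreover, if $T_1\supset V_1\cup V_2$, there is a random variable $Z\ge0$ with $\mathbb EZ\le C\epsilon$ such that all cellwise constant $q:T_1\to\ell^2$ satisfy*

$$\iint_{O_1\times O_2}|q(t)-q(t')|^2dt\,dt'\le C\|\mathcal K_1(qF_1)-\mathcal K_2(qF_2)\|^2+Z\sup|q|^2.\tag{4}$$

*Proof.* See Appendix B-B.

**Theorem 3 (Stable recovery).** *Assume (G1)–(G3), and let $\Lambda$ be a sufficiently large constant. There is an absolute constant $\alpha>0$ with the following property. For all large $k$, with probability at least $1-\mathrm e^{-ck}$ over the speckle, and simultaneously for all $p$ and $\mathbf n$:*

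*(a) Problem $\mathrm P$ is feasible, and its optimal value is at most $C(\delta+k^{-1/4})^2$.*

*(b) Every feasible $X$ satisfies*

$$\mathcal E(X)\le C\big(\sqrt{J(X)}+\delta+k^{-1/4}\big)^{\alpha}.\tag{5}$$

*In particular, every minimizer has $\mathcal E(X)\le C(\delta+k^{-1/4})^\alpha$.*

*Proof.* See Appendix B-C.

Because (5) covers every feasible point, the program can be discretized while the true scene remains a continuum.

**Corollary 4.** *In the setting of Theorem 3, let $k^{-1/4}\le\mu\le\mu_0$, where $\mu_0$ is a small constant, and put $N=\lceil k/\mu\rceil^2$. Sample $\mathbf d$ on a regular $N$-point grid in $T$, and hold $\mathbf P$ constant on each sampling cell. Restrict $X$ to the span of $N$ square pixels. With probability at least $1-\mathrm e^{-ck}$, whenever the root mean square of $|\mathbf n|/|p|$ over the samples is at most $\mu$, every minimizer of this finite semidefinite program has $\mathcal E(X)\le C\mu^\alpha$.*

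*Proof.* See Appendix B-D.

For a prescribed accuracy, $\mu$ is a constant. The numbers of samples and pixels are then proportional to the number of resolution cells, with no logarithmic factor.

## V. Noiseless Imaging and Exact Recovery

Without noise, neither a high frequency nor the regularizing constraints are needed.

**Theorem 5 (Exact recovery).** *Assume (G1) and (G2). Suppose that $\phi_i$ and $A_i$ are real analytic and that at least one link exists. Then the following holds almost surely. For any $k>0$, any $p$ that is nonzero almost everywhere, and $\mathbf n=0$, a PSD distribution kernel $X$ supported in $D\times D$ has $J(X)=0$ if and only if $X$ is a nonnegative multiple of $\rho\otimes\rho^*$.*

*Proof.* See Appendix C.

## VI. Dependence on the Receiver Trajectories

Condition (G3) cannot simply be dropped. The obstruction is a filter on the scene that both receivers perceive as the same change of waveform.

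**Theorem 6.** *Assume (G1). Suppose there are $m\in C_c^\infty(\mathbb R^4)$ and a function $q$, nonconstant on $T_0$, with*

$$m(x,\nabla_x\Phi_i(t,x))=q(t)\quad\text{on }T\times D,\quad i=1,2.\tag{6}$$

*Let $\rho_0=0$, $p=1$, $\mathbf n=0$, and let $\Lambda$ be large. With probability tending to one as $k\to\infty$, some feasible $X$ has $J(X)\le k^{-1/2}$ and $\mathcal E(X)\ge c$.*

*Proof.* See Appendix D-A.

Both behaviors occur in the following family, which is modeled on the simulations of [2].

**Proposition 7.** *Let the ground be flat, let the transmitter have azimuth $\pi/4$, and let $S=[0,\pi/2]$. For $R,z_0,\kappa>0$ and $0<a<\pi/4$, put*

$$\boldsymbol\gamma_1(s)=(R\cos s,R\sin s,z_0),\qquad\boldsymbol\gamma_2(s)=\kappa\,\boldsymbol\gamma_1(s+a).$$

*Let $D$ be a sufficiently small square centered at the origin. Then (G1) and (G2) hold. If $\kappa\ne1$, then (G3) holds for every $\beta$ and every $T_0$. If $\kappa=1$, then (6) holds with $q(t)=\nu$.*

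*Proof.* See Appendix D-B.

## VII. Discussion

The results separate two meanings of resolution. Without noise there is no minimum target spacing. With noise, the program recovers what a coherent radar would have measured on $T_0$. Pixel size is only a computational choice, and refining it does no harm. A second receiver aimed at the scene can thus replace the direct path, provided that its trajectory is suitably chosen.

The guarantee has several limitations.

- The proof gives $\alpha=1/4800$, which we have not tried to optimize. The content of Theorem 3 is its uniformity in $k$. It does not predict a practical noise threshold, and we report no simulations. Whether a Lipschitz bound holds is open.
- The constants depend on the fractional bandwidth and the geometry. The center frequency must be high enough for the difference in wavefront curvature to be visible across the footprint.
- The footprint must be known and filled with clutter. Its boundary limits the range and Doppler content of every candidate, which drives Lemma 1.
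- We assume a known transmitter location and mutually synchronized receivers. We use the autocorrelations and make no claim about cross-correlations alone.
- Theorems 3 and 6 do not classify all geometries, since (G3) may fail without (6) holding.

## VIII. Conclusion

Two receivers and a convex program suffice to image a continuous speckled scene under an arbitrary unknown waveform. Recovery is exact without noise and stable with noise, with constants independent of the number of resolution cells. The role that pixel spacing plays in RIP-based theory is taken over by a checkable condition on the trajectories.

## Appendix A: Method of Stationary Phase and Other Tools

Write $\langle z\rangle=1+|z|$.

**(T1) Oscillatory integrals** [14, Thms. 7.7.1, 7.7.5]. Let $a\in C_c^\infty(\mathbb R^2)$ and let $\Psi$ be real. If $|\nabla\Psi|\ge c\lambda$ and the derivatives of $\Psi$ of orders $1,\dots,m+1$ are $O(\lambda)$, then $|\int\mathrm e^{\mathrm i\Psi}a|\le C\|a\|_{C^m}\langle\lambda\rangle^{-m}$. If instead $\nabla\Psi(x_*)=0$ and $|\nabla\Psi(x)|\ge c|x-x_*|$, then

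$$\int\mathrm e^{\mathrm ik\Psi}a=\frac{2\pi}{k}\,\frac{\mathrm e^{\mathrm ik\Psi+\frac{\mathrm i\pi}4\operatorname{sgn}\Psi''}}{|\det\Psi''|^{1/2}}\,a\,\Big|_{x_*}+O(k^{-2}).$$

Both estimates are uniform over families bounded in $C^\infty$.

**(T2) An $L^2$ bound** (cf. [15]). Under (G1), for an amplitude $a$ defined for $t$ near $T$,

$$\Big\|\int_D\mathrm e^{\mathrm ik\Phi_i(t,x)}a(t,x)g(x)\,dx\Big\|_{L^2(T)}\le\frac Ck\sup_x\|a(\cdot,x)\|_{C^3}\|g\|.$$

Indeed, compactness gives $|\nabla_t\Phi_i(t,x)-\nabla_t\Phi_i(t,x')|\ge c|x-x'|$ for $t$ near $T$. Insert a smooth cutoff in $t$. By (T1), the normal operator has kernel $O(\|a\|^2\langle k(x-x')\rangle^{-3})$, and Schur's test applies.

In particular, $\|\mathcal L\|_{L^2\to L^2}\le C/k$. Interpolating with the trivial $L^\infty$ bound gives $\|\mathcal L\|_{L^2\to L^4}\le Ck^{-1/2}$.

**(T3) Gaussian facts.** Almost surely $\rho$ is a distribution supported in $D$. For a bounded function $g$, the variable $\int g\rho$ has $L^r$ norm at most $C_r\sup|g|$. The covariance of $(\int g_1\rho,\int g_2\rho)$ dominates $M^{-2}$ times the Gram matrix of $g_1,g_2$.

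Let $\mathbf z\in\mathbb C^d$ be a circular Gaussian vector plus any mean, with covariance at least $\tau^2\mathbf I$. Its density is at most $(\pi\tau^2)^{-d}$, so $\mathbb E|\mathbf z|^{-r}\le C_r\tau^{-r}$ for $0<r<2d$.

Call a functional *$b$-Lipschitz* if adding $g\in L^2$ to $W$ changes it by at most $b\|g\|$. Such a functional lies within $br$ of its median, and of its mean, except with probability $C\mathrm e^{-cr^2}$ [16].

**(T4) Grothendieck's inequality** (see [13]). For a complex matrix $E$ and Hilbert space vectors with $|q_a|\le1$,

$$\Big|\sum E_{ab}\langle q_a,q_b\rangle\Big|\le C\max_{u,v\in\{\pm1\}^n}\Big|\sum E_{ab}u_av_b\Big|.$$

This follows from the real inequality by separating real and imaginary parts.

**(T5) A support theorem** [17, Thm. 1.8]. Let $\phi$ and $A>0$ be real analytic, and let $x\mapsto(\phi,\partial_s\phi)$ be an injective immersion of a planar open set for each $s$. Define

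$$\mathcal Rg(r,s)=\int\delta_0(r-\phi(s,x))A(s,x)g(x)\,dx,$$

where $\delta_0$ is the Dirac distribution. Suppose that a compactly supported distribution $g$ vanishes, near $x_1$, on one side of the curve $\phi(s_1,\cdot)=r_1$ through $x_1$. If $\mathcal Rg=0$ near $(r_1,s_1)$, then $g=0$ near $x_1$.

## Appendix B: Section IV Proofs

### A. Proof of Lemma 1

Here $\|\cdot\|_r$ is the $L^r$ norm over both the speckle and $t\in T_1$. Put $[g]=\|\min(1,|g|)\|_1$. This quantity is subadditive, and $[g]\le\||g|^{1/2}\|_1$. Set

$$L=\epsilon^{-3},\qquad Y=\epsilon^{-7},\qquad G=\mathbf H\wedge\mathbf F,\qquad q=\frac{\bar F_1H_1+\bar F_2H_2}{|\mathbf F|^2}.$$

Since $q\mathbf F$ is the orthogonal projection of $\mathbf H$ onto the direction of $\mathbf F$,

$$|q||\mathbf F|\le|\mathbf H|,\qquad|\mathbf H-q\mathbf F|=|G|/|\mathbf F|\le|\mathbf H|.\tag{7}$$

*Step 1: Linearizing the phase.* Let $v$ be a coordinate unit vector in the $t$-plane. Put $\theta_i=v\cdot\nabla_t\Phi_i$ and $t_u=t+uv/k$. For $z\in\mathbb C$, define the entire functions

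$$F_i(t,z)=\int\varphi_{i,t}\,\mathrm e^{\mathrm iz\theta_i}\rho,\qquad H_i(t,z)=\int\varphi_{i,t}\,\mathrm e^{\mathrm iz\theta_i}h,$$

and form $G(t,z)$ and $q(t,z)$ from them.

For real $|u|\le\sqrt k$, the remainder $k\Phi_i(t_u,x)-k\Phi_i(t,x)-u\theta_i$ is $O(u^2/k)$ in $C^3_t$. Hence $\varphi_{i,t_u}-\varphi_{i,t}\mathrm e^{\mathrm iu\theta_i}=\mathrm e^{\mathrm ik\Phi_i}a_u$ with $\|a_u\|_{C^3_t}\le C\langle u\rangle^5/k$. By (T2), (T3) and $\|h\|\le k^{3/2}$,

$$\|\mathbf H(t_u)-\mathbf H(t,u)\|_2+\|\mathbf F(t_u)-\mathbf F(t,u)\|_2\le Ck^{-1/2}\langle u\rangle^5\le C\eta\langle u\rangle^5.\tag{8}$$

Since $t_u\in T$, it follows that

$$\|\mathbf H(\cdot,u)\|_2\le C(1+\eta\langle u\rangle^5),\qquad\|G(\cdot,u)\|_1\le C\eta\langle u\rangle^5.\tag{9}$$

For $|u|>\sqrt k$, both left sides are at most $Ck^{3/2}\le C\eta\langle u\rangle^4$. Thus (9) holds for all real $u$.

*Step 2: Complex arguments.* Let $\theta_i^+(t)=\min_D\theta_i$ and $\theta_i^-(t)=\max_D\theta_i$. Multiply $F_i(t,z)$ and $H_i(t,z)$ by $\mathrm e^{-\mathrm iz\theta_i^\pm}$ to obtain $F_i^\pm$ and $H_i^\pm$, and form $G^\pm$ and $q^\pm$ from these. The sign is chosen so that $\pm\operatorname{Im}z\ge0$. Then $|\mathrm e^{\mathrm iz(\theta_i-\theta_i^\pm)}|\le1$. On the real axis all moduli are unchanged, and $q^+=q^-=q$.

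The functions $\mathbf H^\pm$ and $G^\pm$ are bounded and holomorphic in their half-planes, with values in $L^2$ and $L^1$ respectively. Apply the Phragmén–Lindelöf principle to $(1\mp\mathrm iz/Y)^{-5}\mathbf H^\pm$ and $(1\mp\mathrm iz/Y)^{-5}G^\pm$. Since $\eta Y^5\le1$, (9) gives

$$\|\mathbf H^\pm(\cdot,z)\|_2\le C,\qquad\|G^\pm(\cdot,z)\|_1\le C\eta Y^5\qquad(|z|\le3Y).\tag{10}$$

Let $G^*(t)=\sup_{|z|\le2Y}|G^\pm(t,z)|$. The entire functions $G^+$ and $G^-$ have comparable moduli on $|\operatorname{Im}z|\le1$. The mean value inequality on unit discs therefore yields

$$\|G^*\|_1\le C\eta Y^7.\tag{11}$$

*Step 3: The two echoes are rarely small together.* Let $\Gamma$ be the Gram matrix of the two functions $\varphi_{i,t}\mathrm e^{\mathrm iz(\theta_i-\theta_i^\pm)}$. The $i$th function has modulus at least $c$ within distance $\langle\operatorname{Im}z\rangle^{-1}$ of a point where $\theta_i=\theta_i^\pm$. Hence $\Gamma_{ii}\ge c\langle\operatorname{Im}z\rangle^{-2}$.

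By (G2), one integration by parts over $D$, including the boundary term, gives $|\Gamma_{12}|\le C\langle z\rangle/k$. Since $Y^3/k$ is small, $\Gamma\succeq c\langle\operatorname{Im}z\rangle^{-2}\mathbf I$ for $|z|\le3Y$. By (T3), for all $t\in T$,

$$\mathbb E|\mathbf F^\pm(t,z)|^{-r}\le C_r\langle\operatorname{Im}z\rangle^r\qquad(0<r<4,\ |z|\le3Y).\tag{12}$$

A zero of $\mathbf F^\pm(t,\cdot)$ would make $|\mathbf F^\pm|^{-2}$ nonintegrable in $z$. So for each $t$ there is almost surely no zero in $|z|<3Y$, and $q^\pm$ is smooth there. By (7), (10) and (12),

$$\|q^\pm(\cdot,z)\|_1\le C\langle\operatorname{Im}z\rangle.\tag{13}$$

Direct differentiation gives

$$\bar\partial q^\pm=|\mathbf F^\pm|^{-2}\sum_i\overline{\partial_zF_i^\pm}\,(H_i^\pm-q^\pm F_i^\pm).$$

Thus, by (7), for $|z|\le2Y$,

$$|\bar\partial q^\pm|\le G^*B,\qquad B:=\frac{|\partial_z\mathbf F^\pm|}{|\mathbf F^\pm|^3},\qquad\|B(\cdot,z)\|_1\le CY^3.\tag{14}$$

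The last bound uses Hölder's inequality with exponents $7$ and $7/6$, together with (T3) and (12).

*Step 4: The ratio varies slowly.* Let $\zeta$ be a smooth cutoff supported in the unit disc and equal to one near $0$. For real $|u|\le Y$, put

$$g^\pm(z)=q^\pm(t,u+z)\,\mathrm e^{\pm\mathrm iz/L}\,\zeta(z/Y).$$

The Cauchy–Pompeiu formula at a boundary point of a half-plane reads

$$\tfrac12g^\pm(0)=\pm\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{g^\pm(r)}r\,dr-\frac1\pi\iint_{\pm\operatorname{Im}z>0}\frac{\bar\partial g^\pm}{z}\,dA.$$

Adding the two formulas gives

$$q(t,u)=\int q(t,u+r)K(r)\,dr+R_1+R_2,\qquad K(r)=\frac{\sin(r/L)}{\pi r}\zeta(r/Y).\tag{15}$$

Here $R_1$ collects the terms where $\bar\partial$ falls on $\zeta$, and $R_2$ those where it falls on $q^\pm$. By (13),

$$\|R_1\|_1\le CY^{-2}\iint_{|z|\le Y}\langle\operatorname{Im}z\rangle\,\mathrm e^{-|\operatorname{Im}z|/L}\,dA\le CL^2/Y=C\epsilon.$$

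Also $|R_2|\le CG^*\iint_{|z|\le Y}B(t,u+z)\,dA/|z|$. The Cauchy–Schwarz inequality, (11) and (14) give

$$[R_2]\le C(\eta Y^7\cdot Y^4)^{1/2}=C\epsilon^{3/2}.$$

Now subtract (15) at $0$ from (15) at $u$. We have $\|K'\|_{L^1}\le CL^{-1}\log Y$, so by (13) the main terms differ by at most $C|u|L^{-1}\log Y$ in $L^1$. Hence $[q(\cdot,u)-q]\le C\epsilon$ for $|u|\le C/\epsilon$.

The inversion $\mathbf a\mapsto\mathbf a/|\mathbf a|^2$ divides the distance between $\mathbf a$ and $\mathbf b$ by $|\mathbf a||\mathbf b|$. Therefore

$$|q(t_u)-q(t,u)|\le\frac{|\mathbf H(t_u)-\mathbf H(t,u)|}{|\mathbf F(t,u)|}+\frac{|\mathbf H(t_u)|\,|\mathbf F(t_u)-\mathbf F(t,u)|}{|\mathbf F(t_u)|\,|\mathbf F(t,u)|}.$$

Each term is a product of at most four factors in $L^2$. Hölder's inequality, (8) and (12) give $[q(t_u)-q(t,u)]\le C(\eta\epsilon^{-5})^{1/2}$. We conclude that, for both coordinate directions,

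$$[q(t+uv/k)-q(t)]\le C\epsilon\qquad(|u|\le C/\epsilon).\tag{16}$$

*Step 5: Truncation and averaging.* Let $\tau=\epsilon^{-1/5}$. Let $q_0$ be the nearest-point projection of $q$ onto the ball of radius $\tau$ in $\ell^2$, and let $q^\sharp$ be the cell average of $q_0$. Two points of a cell are joined inside it by two coordinate shifts of length at most $C/(\epsilon k)$. So (16) gives $\|q_0-q^\sharp\|_1\le C\tau\epsilon$, and

$$\|(q_0-q^\sharp)\mathbf F\|_2^2\le\|q_0-q^\sharp\|_4^2\,\|\mathbf F\|_4^2\le C\tau^2\epsilon^{1/2}=C\epsilon^{1/10}.$$

By (13), the set $\{|q|>\tau\}$ has measure at most $C/\tau$. By (7) and $\|\mathbf H\|_4\le C$,

$$\|(q-q_0)\mathbf F\|_2^2\le C\tau^{-1/2}=C\epsilon^{1/10}.$$

Finally, $g=\mathbf H-q\mathbf F$ satisfies $[g]\le C\eta^{1/2}$ by (7) and (12). Splitting at $|g|=1$ gives $\|g\|_2^2\le[g]+\|\mathbf H\|_4^2[g]^{1/2}\le C\eta^{1/4}$. The three bounds prove the lemma. ∎

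### B. Proof of Lemma 2

*Step 1: Matched backprojections.* Let $\xi_0=\nabla_x\Phi_1(t_1,x_0)=\nabla_x\Phi_2(t_2,x_0)$. Choose a small disc $U\Subset\operatorname{int}D$ about $x_0$, and then small discs $V_i$ about $t_i$, with two properties:

- For $x\in U$, the map $t\mapsto\nabla_x\Phi_i(t,x)$ is uniformly bi-Lipschitz on $V_i$.
- For $(t,t')\in V_1\times V_2$, the function $\Phi_1(t,\cdot)-\Phi_2(t',\cdot)$ has a uniformly bi-Lipschitz gradient on $U$, and a critical point $x_*(t,t')$ in the concentric disc $\frac12U$.

Let $\chi(x,\xi)\ge0$ be smooth and equal to one near $(x_0,\xi_0)$. Take its support so small that $\operatorname{supp}\chi(x,\cdot)\subset\nabla_x\Phi_i(V_i,x)$ and that

$$b_i(t,x)=\chi(x,\nabla_x\Phi_i)\,|\det\partial_t\partial_x\Phi_i|\,/A_i$$

is compactly supported in $V_i\times U$. Define

$$\mathcal K_ig(x)=k\int_{V_i}\mathrm e^{-\mathrm ik\Phi_i(t,x)}b_i(t,x)g(t)\,dt.$$

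The adjoint of (T2) gives $\|\mathcal K_i\|\le C$. The kernel of $\mathcal K_i\mathcal L_i$ at $(x,x+w)$ is

$$k\int\mathrm e^{\mathrm ik(\Phi_i(t,x+w)-\Phi_i(t,x))}b_i(t,x)A_i(s,x+w)\,dt.$$

We compare it with

$$k\int\mathrm e^{\mathrm ikw\cdot\nabla_x\Phi_i(t,x)}b_i(t,x)A_i(s,x)\,dt=k\int\mathrm e^{\mathrm ikw\cdot\xi}\chi(x,\xi)\,d\xi,$$

which does not depend on $i$. If $k|w|^2\le1$, the difference is an integral with the second phase and an amplitude that is $O(k^2|w|^2+k|w|)$ in $C^5_t$. If $k|w|^2>1$, each kernel is $O(k\langle kw\rangle^{-5})$, and $k\le\langle kw\rangle^2$. In both cases (T1) bounds the difference by $C\langle kw\rangle^{-3}$. Schur's test proves (3). The same kernel bound gives

$$\|\mathcal K_1\mathcal L_1-\mathcal K_2\mathcal L_2\|_{HS}\le C/k.\tag{17}$$

*Step 2: The expected mismatch.* By homogeneity, assume $|q|\le1$. Put $\mathcal T_q=\mathcal K_1q\mathcal L_1-\mathcal K_2q\mathcal L_2$. Let $0\le\zeta\le1$ be smooth, supported in $U$, and equal to one on $\frac12U$. For deterministic $q$,

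$$M^2\,\mathbb E\|\mathcal T_q\rho\|^2\ge\|\mathcal T_q\zeta\|_{HS}^2=\sum_{i,j}(-1)^{i+j}\iint K_{ij}(t,t')\langle q(t),q(t')\rangle\,dt\,dt'.\tag{18}$$

Here, with $\Psi=\Phi_i(t,\cdot)-\Phi_j(t',\cdot)$,

$$K_{ij}(t,t')=k^2\int\mathrm e^{-\mathrm ik\Psi}b_i(t,x)b_j(t',x)\,dx\ \int\mathrm e^{\mathrm ik\Psi}A_i(s,x)A_j(s',x)\zeta^2\,dx.$$

For $(i,j)=(1,2)$, apply stationary phase to both factors. Their oscillations cancel, leaving

$$K_{12}=K^0+O(1/k),\qquad K^0=\frac{(2\pi)^2\,b_1b_2A_1A_2}{|\det\Psi''|}\Big|_{x_*}\ge0.$$

The function $K^0$ does not depend on $k$, and it is at least $c$ on a neighborhood $O_1\times O_2$ of $(t_1,t_2)$. Also $K_{21}(t,t')=\overline{K_{12}(t',t)}$.

For $i=j$, (T1) gives $|K_{ii}|\le Ck^2\langle k(t-t')\rangle^{-4}$. Since $q$ is cellwise constant, $\int|q(t+w)-q(t)|\,dt\le C\epsilon k|w|$, where the integral is over $t$ with $t,t+w\in T_1$. So the $(i,i)$ term of (18) equals, up to $O(\epsilon)$,

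$$\iint K_{ii}\,|q(t)|^2=\big\langle\mathcal K_i|q|^2\mathcal L_i\zeta,\ \mathcal K_i\mathcal L_i\zeta\big\rangle_{HS}.$$

The first operator has Hilbert–Schmidt norm $O(1)$. By (17), we may change the index of the second to $j\ne i$ at a cost $O(1/k)$. This turns the term into $\iint K_{ij}|q(t)|^2$. Summing the four terms,

$$M^2\,\mathbb E\|\mathcal T_q\rho\|^2\ge\iint K^0(t,t')\,|q(t)-q(t')|^2\,dt\,dt'-C\epsilon.\tag{19}$$

*Step 3: Uniformity in $q$.* There are $n\le4\epsilon^2k^2$ cells. In terms of the cell values $q_a$,

$$\|\mathcal T_q\rho\|^2-\mathbb E\|\mathcal T_q\rho\|^2=\sum E_{ab}\langle q_a,q_b\rangle$$

for a random Hermitian matrix $E$. For a fixed scalar $q$ with $|q|\le2$, the functional $\|\mathcal T_q\rho\|$ has bounded second moment and is $C/k$-Lipschitz. So for $r\ge1$ the deviation above is at most $C(r/k+r^2/k^2)$, except with probability $C\mathrm e^{-cr^2}$.

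Take a union bound over the $4^{n+1}$ choices $q=u+\mathrm i^jv$ with $u,v\in\{\pm1\}^n$. The expected maximal deviation is at most $C(\sqrt n/k+n/k^2)\le C\epsilon$. By polarization and (T4), the supremum $Z_0$ of the absolute deviation over all $\ell^2$-valued $|q|\le1$ has $\mathbb EZ_0\le C\epsilon$. Together with (19), this proves (4) with $Z=C(Z_0+\epsilon)$. ∎

### C. Proof of Theorem 3

*Step 1: A bound in expectation.* By (G3), finitely many of the sets $O_i$ from Lemma 2 cover $T_0$. Choose $T_1$ to contain $T_0$ and both sets $V_1,V_2$ of each link used. Let $h$ and $q^\sharp$ be as in Lemma 1.

For each link, (3) gives $\|\mathcal K_1H_1-\mathcal K_2H_2\|\le Ck^{-1/2}$. Hence $\mathbb E\|\mathcal T_{q^\sharp}\rho\|^2\le C\epsilon^{1/10}$, and (4) gives

$$\mathbb E\iint_{O_1\times O_2}|q^\sharp(t)-q^\sharp(t')|^2\le C\epsilon^{1/10}.$$

So $q^\sharp$ is close in mean square to its average on each set of the cover, and overlapping sets have close averages. Since $T_0$ is connected, there is a random $\lambda\in\ell^2$ with $\mathbb E\|q^\sharp-\lambda\|_{L^2(T_0)}^2\le C\epsilon^{1/10}$. By the Cauchy–Schwarz inequality,

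$$\mathbb E\inf_{\lambda\in\ell^2}\|\mathbf H-\lambda\mathbf F\|_{L^1(T_0)}\le C_1\epsilon^{1/20}.\tag{20}$$

*Step 2: An event that covers all candidates.* Say that $h\in\mathcal H$ *violates* a function $\mathbf F'\in L^2(T;\mathbb C^2)$ if

$$\|\mathcal Lh\wedge\mathbf F'\|_{L^1(T)}<\eta\quad\text{and}\quad\inf_\lambda\|\mathcal Lh-\lambda\mathbf F'\|_{L^1(T_0)}>4C_1\epsilon^{1/20}.$$

This condition is open in $h$, so it can be tested on a dense sequence in $\mathcal H$. Apply (20) to the first member of the sequence that violates $\mathbf F$, taking $h=0$ if there is none. By Markov's inequality, a violator exists with probability at most $1/4$.

Let $\mathcal G_\eta$ be the set of $\mathbf F'$ that have no violator and satisfy

$$\|\mathbf F'\|_{L^4(T)}\le C_2,\qquad\|\mathbf F'\|_{L^1(T_0)}\ge1/C_2.$$

Note that $|T_0|^2\le\|\mathbf F\|_{L^1(T_0)}\||\mathbf F|^{-1}\|_{L^1(T_0)}$. By (T3) and (12), a large constant $C_2$ therefore ensures $\mathbb P(\mathbf F\in\mathcal G_\eta)\ge1/2$.

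The $L^2$ distance from $\mathbf F$ to $\mathcal G_\eta$ is $C/k$-Lipschitz and has median zero. It is thus below $k^{-1/4}$, except with probability $C\mathrm e^{-ck^{3/2}}$. We impose this for each of the $O(\log k)$ dyadic values $\eta\in[k^{-1/2},\eta_0]$. The resulting event depends only on the speckle.

*Step 3: Part (b).* Let $X$ be feasible, and put $\vartheta=\sqrt{J(X)}+\delta+k^{-1/4}$. Since $\mathcal E\le2$, we may assume that $\vartheta$ is small. Computing the determinant in an eigenbasis of $\mathbf P$ gives

$$|\mathbf H\wedge\mathbf F'|\le|\mathbf P\mathbf H|\,|\mathbf F'|+|\mathbf H|\,|\mathbf P\mathbf F'|.$$

So any $\mathbf F'\in\mathcal G_\eta$ within $k^{-1/4}$ of $\mathbf F$ has $\|\mathbf H\wedge\mathbf F'\|_{L^1}\le C_3\vartheta$, with $C_3$ independent of $\eta$. Choose the dyadic $\eta\in(C_3\vartheta,2C_3\vartheta]$ and such an $\mathbf F'$.

There is then a $\lambda$ with $\|\mathbf H-\lambda\mathbf F'\|_{L^1(T_0)}\le C\vartheta^{1/1600}$. The lower bound on $\mathbf F'$ gives $|\lambda|\le C$. The inequality $\|g\|_{L^2}\le\|g\|_{L^1}^{1/3}\|g\|_{L^4}^{2/3}$ now yields

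$$e:=\|\mathbf H-\lambda\mathbf F\|_{L^2(T_0)}\le C\vartheta^{1/4800}.$$

Regard $\mathbf H$ and $\lambda\mathbf F$ as Hilbert–Schmidt operators from $\ell^2$ to $L^2(T_0;\mathbb C^2)$. The first has norm one, so

$$\|\mathcal L_{T_0}X\mathcal L_{T_0}^*-|\lambda|^2\mathbf F\otimes\mathbf F^*\|_*\le e(2+e).$$

The two traces differ by at most the same amount. Hence $\mathcal E(X)\le2e(2+e)$, which proves (5).

*Step 4: Part (a).* Let $k^{-1/4}\le\mu\le\mu_0$, and let $\Pi$ average over $N=\lceil k/\mu\rceil^2$ square pixels. Then $|\Pi\varphi_{i,t}-\varphi_{i,t}|\le C\mu$. The three functionals

$$\|\Pi\rho\|,\qquad\|\mathcal L\Pi\rho-\mathbf F\|_{L^2(T)},\qquad\|\mathcal L\Pi\rho\|_{L^4(T)}$$

have means at most $C\sqrt N\le Ck^{5/4}$, $C\mu$ and $C$. By (T2), their Lipschitz constants are at most $C$, $C/k$ and $Ck^{-1/2}$. With probability $1-C\mathrm e^{-ck}$, they obey the same bounds as their means, with larger constants. Likewise $\|\mathbf F\|_{L^2(T_0)}\ge c$. None of these constants involves $\Lambda$.

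For small $\mu_0$, put $h=\Pi\rho/\|\mathcal L\Pi\rho\|_{L^2(T_0)}$. Then $X=h\otimes h^*$ is feasible when $\Lambda$ and $k$ are large, and

$$\sqrt{J(X)}\le C(\delta+\mu).\tag{21}$$

Taking $\mu=k^{-1/4}$ proves (a). ∎

### D. Proof of Corollary 4

The preceding proof applies to any measurable field $\mathbf P$ of rank-one orthogonal projections. Let $\mathcal S$ denote sampling followed by holding. Sobolev's inequality on each sampling cell gives

$$\|g-\mathcal Sg\|_{L^2}\le C\sum_{j=1}^2(\mu/k)^j\|\nabla^jg\|_{L^2}.$$

By (T2), $\|\nabla^j\mathcal L\|\le Ck^{j-1}$. So $\|\mathbf F-\mathcal S\mathbf F\|_{L^2}$ is $C/k$-Lipschitz, and its mean is at most $C\mu$ by (T3). It is therefore at most $C\mu$ with the stated probability. Applying the pointwise form of (2) at the samples gives $\delta\le\|\mathbf P\,\mathcal S\mathbf F\|_{L^2}+C\mu\le C\mu$. Now combine (21) and (5). ∎

## Appendix C: Proof of Theorem 5

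Multiples of $\rho\otimes\rho^*$ clearly have $J=0$. Conversely, suppose that $J(X)=0$. For almost every $t$, the function $\varphi=F_2(t)\varphi_{1,t}-F_1(t)\varphi_{2,t}$ satisfies $X(\varphi\otimes\bar\varphi)=0$. Fix a test function $g$, and put $h=X(\,\cdot\otimes\bar g)$. By the Cauchy–Schwarz inequality and continuity,

$$H_1F_2=H_2F_1\quad\text{on }T.\tag{22}$$

We show that, almost surely, every distribution $h$ supported in $D$ that satisfies (22) is a multiple of $\rho$. The PSD form $X$ then has its range in the span of $\rho$, which proves the theorem.

In this appendix we regard $F_i$ and $H_i$ as functions of $(z,s)$, where $z=k\nu$. They are entire in $z$, so (22) holds on $\mathbb C\times S$.

*Step 1: Almost sure properties of the scene.* Fix $s$. The two functions $A_i\mathrm e^{-\mathrm iz\phi_i}$ are linearly dependent for at most one $z$, since two such values would make $\phi_1-\phi_2$ constant, against (G2). At that value, $F_1\ne0$ almost surely. Elsewhere, $\mathbb E|\mathbf F|^{-2}$ is locally bounded by (T3), whereas a zero would make $|\mathbf F|^{-2}$ nonintegrable. So, almost surely,

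(i) $F_1(\cdot,s)$ and $F_2(\cdot,s)$ have no common complex zero.

Put $E(z)=\max_D|\mathrm e^{-\mathrm iz\phi_1}|$. As in Step 3 of Lemma 1, the variance of $F_1/E$ is at least $c\langle z\rangle^{-2}$. Hence $\mathbb E(E/|F_1|)\le C\langle z\rangle$, and, almost surely,

(ii) $\iint\langle z\rangle^{-4}\,E/|F_1|\,dA<\infty$.

By Fubini's theorem, (i) and (ii) almost surely hold for almost every $s$.

Next, take a countable family of nonzero cutoffs $\zeta$ whose supports shrink to a dense set of points in $\operatorname{int}D$. For each rational $\xi\ne0$, the variable $\int\zeta\,\mathrm e^{-\mathrm ij\xi\cdot x}\rho$ has modulus below $1/j$ with probability $O(j^{-2})$. By the Borel–Cantelli lemma, it does not decay rapidly as $j\to\infty$. So, almost surely,

(iii) the wavefront set of $\rho$ contains every nonzero covector over $\operatorname{int}D$.

The rest of the proof is deterministic.

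*Step 2: The ratio is a polynomial in frequency.* For almost every $s$, (i) and (22) show that $q=H_1/F_1=H_2/F_2$ is entire. Let $m$ be the order of $h$. The Paley–Wiener–Schwartz theorem [14, Thm. 7.3.1] gives $|H_1|\le C\langle z\rangle^mE(z)$. By (ii), $|q|\langle z\rangle^{-m-4}$ is integrable. The mean value inequality and Liouville's theorem then show that $q$ is a polynomial in $z$ of degree at most $m+2$.

The set $S'$ of $s$ with $F_1(\cdot,s)\not\equiv0$ is open and dense. Near each of its points, interpolate $H_1/F_1$ at $m+3$ fixed nodes where $F_1\ne0$. By continuity,

$$H_i=\sum_{j\le m+2}q_j(s)z^jF_i\qquad(s\in S'),\tag{23}$$

with smooth coefficients $q_j$.

*Step 3: The ratio is constant.* By the implicit function theorem, the pairs of link ends form an open set. Choose a product $O_1\times O_2$ of open rectangles in this set, with slow times in $S'$. Unless all $q_j$ vanish on $O_1\cup O_2$, let $n$ be the largest index for which $q_n$ does not.

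Let $\mathcal R_i$ be the transform in (T5) built from $\phi_i$ and $A_i$. In the time domain, (23) reads

$$\mathcal R_ih=\sum_{j\le n}q_j(s)(-\mathrm i\partial_r)^j\mathcal R_i\rho.$$

The operator $\mathcal R_i$ is an elliptic Fourier integral operator that relates $(x,z\nabla_x\phi_i)$ to $(\phi_i,s;z,-z\partial_s\phi_i)$. By (G1), this relation is a local canonical graph, and each data covector has at most one preimage.

Fix a link $(t_1,t_2,x_*)$ with $t_i=(\nu_i,s_i)\in O_i$, and let $\xi_*=\nu_i\nabla_x\phi_i(s_i,x_*)$, which is the same for both $i$. Apply a microlocal parametrix of $\mathcal R_i$ and Egorov's theorem [14, §25.3]. Near $(x_*,\xi_*)$ we obtain $h\equiv Q_i\rho$ microlocally, where $Q_i$ is a classical pseudodifferential operator of order $n$. Its principal symbol at $(x_*,\xi_*)$ is $q_n(s_i)\nu_i^n$.

Thus $(Q_1-Q_2)\rho$ is microlocally smooth there. By (iii), $Q_1-Q_2$ cannot be elliptic at that point, so

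$$q_n(s_1)\nu_1^n=q_n(s_2)\nu_2^n\quad\text{on }O_1\times O_2.$$

The two sides depend on separate variables, so both equal one constant. By the choice of $n$, this constant is nonzero, which forces $n=0$. In every case, $q$ equals a constant $\lambda$ for all slow times in $O_1$.

*Step 4: Unique continuation.* We now have $\mathcal R_1(h-\lambda\rho)(r,s)=0$ for all $r$ and all $s$ near some $s_1$. Suppose that $h\ne\lambda\rho$, and let $x_1$ minimize $\phi_1(s_1,\cdot)$ on the support of $h-\lambda\rho$. This distribution vanishes on one side of the level curve through $x_1$. Condition (G1) persists on a neighborhood of $D$, so (T5) shows that it vanishes near $x_1$. This is a contradiction. ∎

## Appendix D: Section VI Proofs

### A. Proof of Theorem 6

For $x'\in D$, put $h(x')=\int K(x,x')\rho(x)\,dx$, where

$$K(x,x+w)=(k/2\pi)^2\int\mathrm e^{-\mathrm ikw\cdot\xi}m(x,\xi)\,d\xi=O(k^2\langle kw\rangle^{-5}).$$

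Then $\mathbb E\|h\|^2\le Ck^2$. Taylor's formula gives

$$\varphi_{i,t}(x+w)=\varphi_{i,t}(x)\,\mathrm e^{\mathrm ikw\cdot\nabla_x\Phi_i}+O(k|w|^2+|w|).$$

By Fourier inversion and (6),

$$\int_DK(x,x')\varphi_{i,t}(x')\,dx'=q(t)\varphi_{i,t}(x)+O\big(\langle k\operatorname{dist}(x,\partial D)\rangle^{-1}\big).$$

So $H_i-qF_i$ is a centered Gaussian variable with variance $O(1/k)$ at every $t$.

Choose two discs in $T_0$ whose images under $q$ are a positive distance apart. By Markov's inequality and (T3), with probability tending to one,

$$\|h\|^2\le k^{5/2},\qquad\|\mathbf H-q\mathbf F\|_{L^4(T)}\le k^{-1/3},\qquad\|\mathbf F\|_{L^4(T)}\le C,$$

and $\mathbf F$ has $L^2$ norm at least $c$ on each disc. Then $\|\mathbf H-\lambda\mathbf F\|_{L^2(T_0)}\ge c$ for all $\lambda\in\mathbb C$, including $\lambda=0$. The operator $X=h\otimes h^*/\|\mathbf H\|_{L^2(T_0)}^2$ is therefore feasible and has $\mathcal E(X)\ge c$. Since $\mathbf P\mathbf F=0$, we also have $J(X)\le Ck^{-2/3}$. ∎

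### B. Proof of Proposition 7

Let $e(s)$ and $e_y$ be the horizontal parts of the unit vectors from the origin toward $\boldsymbol\gamma_1(s)$ and $\mathbf y$. At $x=0$,

$$\nabla_x\Phi_1=\nu\,(e(s)+e_y),\qquad\nabla_x\Phi_2=\nu\,(e(s+a)+e_y).$$

These differ, which gives (G2) for small $D$. For $s\in[0,3\pi/4]$ we have $e\cdot e_y\ge0$, so

$$\det(e+e_y,\dot e)=|e|^2+e\cdot e_y>0.$$

The inverse function theorem, applied uniformly in $t$, gives (G1) for small $D$.

Suppose that $\kappa\ne1$. Take $t_1=(\nu,s+a)$, $t_2=(\nu,s)$ and $x_0=0$. The gradients agree, and with $e=e(s+a)$ the Hessians differ by

$$-\nu\,(1-\kappa^{-1})\,(\mathbf I-ee^T)/|\boldsymbol\gamma_1|.$$

This matrix is invertible because $|e|<1$. Since $a<\pi/4$, every $s\in\operatorname{int}S$ has $s+a$ or $s-a$ in $\operatorname{int}S$. This proves (G3).

Suppose that $\kappa=1$. Then $\Phi_2(\nu,s,x)=\Phi_1(\nu,s+a,x)$. On $[0,3\pi/4]$, the vector $e+e_y$ turns monotonically within a half-plane. So $(\nu,s)\mapsto\nabla_x\Phi_1$ is an embedding over the joint aperture at $x=0$, and hence for all small $x$. On its image, $\nu$ is a smooth function of $(x,\xi)$. Any compactly supported smooth extension $m$ of this function satisfies (6). ∎
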